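# Density and Metric Recovery from Undirected Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the unweighted, undirected $k$-nearest neighbor graph of $n$ random points determines their density and their geodesic distances. The result holds for both the mutual and the union graph, on unknown compact manifolds of dimension $d\ge2$, whenever $\log n\ll k\le n^{1/(3d)}$. Published guarantees require edge directions and $k\gg n^{2/(d+2)}$. Losing the directions changes the problem: if the neighborhood radii are replaced by their deterministic approximations, recovery from an undirected graph is impossible for every $k$. We show that the fluctuations of the radii create a third-order correlation between degrees that is proportional to the gradient of the log-density. A regenerating walk with geometrically shrinking steps measures this correlation and yields a polynomial-time estimator.

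## I. Introduction

Nearest neighbor graphs are the starting point of spectral clustering, label propagation, and many manifold learning algorithms. Often only the adjacency matrix is retained. Von Luxburg and Alamgir [1] asked whether this matrix suffices to estimate the sampling density. The question is delicate because every point selects $k$ neighbors regardless of the density, so each small piece of the graph looks as if it came from a uniform sample.

Existing answers use the directed graph. The approach outlined in [1] integrates local imbalances in link counts along shortest paths. Hashimoto, Sun, and Jaakkola [2] recover density and distances on Euclidean domains from a directed random walk. They require $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ and an equicontinuity assumption, although their experiments succeed with $k$ near $\log n$. Local ordinal embedding [3] is analyzed in the same polynomial range. Arias-Castro [4] obtains $k\gg\sqrt{n\log n}$ when all distance comparisons among neighbors are also revealed.

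In practice the graph is usually symmetrized. Its known limits, namely hop distances [5] and Laplacians [6], depend only on the Riemannian metric multiplied by $p^{2/d}$, where $p$ is the density. They do not separate the two factors, and we know of no recovery guarantee for undirected graphs for any $k$.

We make two contributions. First, we show that no argument that treats the neighborhood radius as a deterministic function can succeed on undirected graphs. Second, we prove that recovery is nevertheless possible once $k/\log n\to\infty$. This is the scale at which the graph becomes connected [7].

In Section III we identify the information carried by the degrees and build a distance estimate whose errors are summable across scales. The latter combines common-neighbor counts, as in [8], with methods from first-passage percolation [9]–[11]. The signal in the degrees is far smaller than our errors in locating vertices, and both come from the same random points. In Section IV we decouple them by regeneration with auxiliary coins, a device used by Comets and Zeitouni [12] for walks in mixing environments. Section V gives the estimator, and Section VI concludes.

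## II. Preliminaries

Let $M\subset\mathbb R^m$ be a compact, connected, smooth submanifold of dimension $d\ge2$ with smooth, possibly empty, boundary. Euclidean domains are the case $m=d$. Since dilations do not change the graph, we normalize $\mathrm{vol}(M)=1$. The points $X_1,\dots,X_n$ are independent with a positive $C^2$ density $p$ on $M$.

A point *lists* the $k$ other points closest to it in Euclidean norm. The *mutual graph* joins two points if each lists the other. The *union graph* joins them if at least one lists the other. Let $G$ be either graph, with $\chi=1$ in the first case and $\chi=-1$ in the second. We write $N(x)$ for the neighbors of $x$ in $G$.

An estimator receives only $G,\chi,k,d$. It is *consistent* if its outputs satisfy the following in probability.

*(R1) Density recovery.* $\max_i|\hat p_i-p(X_i)|\to0$.

*(R2) Metric recovery.* $\max_{i,j}|\hat d_{ij}-\mathrm{dist}_M(X_i,X_j)|\to0$, where $\mathrm{dist}_M$ is geodesic distance.

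**Theorem 1.** *If $k/\log n\to\infty$ and $k\le n^{1/(3d)}$, there is a consistent polynomial-time estimator for both the mutual and the union graph.*

The proof is completed in Section V. With $\omega_d$ the volume of the unit ball, define
$$r=(k/n)^{1/d},\qquad r(x)=\frac{r}{(\omega_dp(x))^{1/d}},\qquad \kappa=\frac{\log n}{k},$$
$$h=\kappa^{1/(10d)},\qquad \gamma=\frac1{4d^2},\qquad \eta=h^{\gamma/5}.$$
Thus $r(x)$ is the typical neighborhood radius at $x$. The assumptions give $\kappa,h,\eta\to0$ and $r\le k^{-5/2}$. Constants $c,C$ may depend on $M$ and $p$, and $o(1)$ terms are uniform over the points and scales involved. A point is *deep* if its distance to $\partial M$ is at least $h^{3/4}$.

We use two Poisson models, with point set $\mathcal X$ and mean measure $\Lambda$. The *curved model* has intensity $np$ on $M$ and may contain two additional fixed points. The *flat model* has constant intensity $np(z)$ on $\mathbb R^d$, for some $z\in M$. Besides basic Poisson identities [13], we need three standard tools.

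*(T1) Empirical processes [14], [15].* The following hold for a fixed Vapnik–Chervonenkis class of sets $S$.

- (a) If the sets lie in a region of mass $n^{O(1)}$, then for every $A$ there is $C$ such that, with probability at least $1-n^{-A}$, all $S$ satisfy
$$|\mathcal X(S)-\Lambda(S)|\le C\big(\sqrt{\Lambda(S)\log n}+\log n\big).\tag{1}$$
- (b) If they lie in a region of mass $O(k)$, then $\varepsilon=\min\{1,\sup_S|\mathcal X(S)-\Lambda(S)|/k\}$ satisfies $\mathbb Ee^{ck\varepsilon^2}\le2$.
- (c) If $\Lambda=k\nu$ for a fixed finite measure $\nu$, then $(\mathcal X-\Lambda)/\sqrt k$ is asymptotically equicontinuous and converges weakly to white noise with control measure $\nu$.

*(T2) Convex distance inequality [10].* Let $A,A'$ be events in a product space. Suppose each point of $A'$ has a set of at most $T$ coordinates on which it differs from every point of $A$ in at least $u$ places. Then $\mathbb P(A)\mathbb P(A')\le e^{-u^2/(4T)}$.

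*(T3) Gaussian identities [16].* For white noise $W$ and square-integrable $F$ and $f$, the derivative of $\mathbb EF(W+\epsilon f)$ at zero is $\mathbb E[F(W)W(f)]$. If $F_1,F_2$ and their Malliavin gradients are square integrable, then
$$\mathrm{Cov}(F_1,F_2)=\int_0^1\mathbb E\big\langle\nabla F_1(W),\nabla F_2(tW+\sqrt{1-t^2}\,W')\big\rangle\,dt,$$
where $W'$ is an independent copy of $W$.

## III. Local Information

We first show what symmetrization destroys. We then describe two quantities that survive it.

### A. Deterministic radii

The directed theory of [2] also applies when $x$ lists all points within a deterministic radius. This has no undirected counterpart.

**Proposition 1.** *Suppose instead that $x$ lists $y$ when $|x-y|\le r(x)$. There are $M$ and $p$ for which no estimator satisfies (R1), for either symmetrization and any $k$.*

*Proof.* Let $M=\{a\le|x|\le b\}\subset\mathbb R^d$ and $p(x)\propto|x|^{-d}$, so that $r(x)\propto|x|$. The inversion $\iota(x)=ab\,x/|x|^2$ preserves the sampling distribution. It multiplies each of
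$$|x-y|,\qquad \min\{r(x),r(y)\},\qquad \max\{r(x),r(y)\}$$
by the same factor $ab/(|x||y|)$. Hence $(X_i)$ and $(\iota X_i)$ have the same law and the same undirected graph. Property (R1) would imply $\max_i|p(X_i)-p(\iota X_i)|\to0$, which is false. ∎

### B. Degree fluctuations

In the actual graph the radii fluctuate. We observe this through
$$\Delta(x)=\big||N(x)|-k\big|/\sqrt k.$$
Consider the flat model in units where $r(x)=1$. Then $\Lambda=k\nu$, where $\nu$ is Lebesgue measure divided by $\omega_d$. Put $W_k=(\mathcal X-\Lambda)/\sqrt k$ and $\xi_k(x)=W_k(B(x,1))$. Integrals in $\theta$ are averages over the unit sphere.

**Proposition 2.** *Uniformly over the vertices $x$ in a fixed bounded set,*
$$\Delta(x)=\int\big(\chi\,[\xi_k(x+\theta)-\xi_k(x)]\big)_+\,d\theta+o_P(1).\tag{2}$$

*Proof.* Let $\rho(x)$ be the distance from $x$ to its $k$-th neighbor. The closed ball $B(x,\rho(x))$ contains $k+1$ vertices. By (T1c), uniformly in $x$,
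$$\sqrt k\,(\rho(x)^d-1)=-\xi_k(x)+o_P(1).$$
In the mutual graph, $\sqrt k\Delta(x)$ counts the vertices $y$ with $\rho(y)<|y-x|\le\rho(x)$. In the union graph the two radii exchange roles.

Fix $\epsilon>0$ and divide the space around $x$ into finitely many narrow polyhedral cones. By equicontinuity, the cones can be chosen so that, with probability at least $1-\epsilon$ for large $k$, the value $\xi_k(y)$ varies by at most $\epsilon$ over the relevant $y$ in each cone.

The count in a cone then lies between the counts in two spherical shells intersected with that cone. These sets have $\nu$-measure $O_P(k^{-1/2})$, so $W_k$ is uniformly $o_P(1)$ on them. Since $d\nu=d(|y-x|^d)\,d\theta$, summing over the cones gives (2) up to $O(\epsilon)$. Let $\epsilon\to0$. ∎

A density gradient adds a linear function to $\xi_k$. To study its effect, let $W$ be the limiting white noise, put $\xi(x)=W(B(x,1))$, and define
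$$H_g(x)=\int\big(\xi(x+\theta)-\xi(x)+\langle g,\theta\rangle\big)_+\,d\theta.$$
The law of a single value $H_g(x)$ depends only on $|g|$. The joint law of two values reveals the direction of $g$, as we show next.

**Proposition 3.** *There are $\tau\in(3,4)$ and $c_0,\beta>0$, depending only on $d$, such that $\Phi(v,w)=\min\{1,c_0vw^2\}$ satisfies*
$$\frac d{d\epsilon}\,\mathbb E\,\Phi\big(H_{\epsilon g}(x),H_{\epsilon g}(x+\tau u)\big)\Big|_{\epsilon=0}=\beta\langle g,u\rangle\tag{3}$$
*for all $x,g\in\mathbb R^d$ and all unit vectors $u$.*

*Proof.* By (T3), the derivative equals
$$\mathbb E\big[\Phi\big(H_0(x),H_0(x+\tau u)\big)\,W(\langle g,\cdot\rangle\mathbf 1_{\mathcal B})\big],\tag{4}$$
where $\mathcal B$ is any ball containing $B(x,2)$ and $B(x+\tau u,2)$. This is linear in $g$, and invariance under isometries makes it a multiple of $\langle g,u\rangle$. As $c_0\to0$ we have $\Phi(v,w)/c_0\to vw^2$. By dominated convergence in (4), it suffices to find $\tau$ for which $\mathbb E[H_{\epsilon u}(0)H_{\epsilon u}(\tau u)^2]$ has positive derivative at zero.

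The expectations of the two factors are even in $\epsilon$, so we may differentiate their covariance instead. For $\tau>3$, the central ball of either factor is disjoint from all balls of the other. Hence (T3) expresses the covariance as
$$2\int_0^1\!\!\iiint\Gamma(\theta,\theta')\,T(\epsilon)\,d\theta\,d\theta'\,d\theta''\,dt,\tag{5}$$
where $\Gamma(\theta,\theta')=\nu\big(B(\theta,1)\cap B(\tau u+\theta',1)\big)$ and
$$T(\epsilon)=\mathbb E\big[\mathbf 1\{A+\epsilon\langle u,\theta\rangle>0\}\,\mathbf 1\{A'+\epsilon\langle u,\theta'\rangle>0\}\,(A''+\epsilon\langle u,\theta''\rangle)_+\big].$$
Here $A=\xi(\theta)-\xi(0)$, while $A'$ and $A''$ are the increments at $\tau u$, in directions $\theta'$ and $\theta''$, of the field built from $tW+\sqrt{1-t^2}\,W'$. The three variables have the same variance. If $f_0$ is their common density at zero, then
$$\begin{aligned}T'(0)={}&\langle u,\theta\rangle f_0\,\mathbb E[\mathbf 1\{A'>0\}A''_+\mid A=0]\\&+\langle u,\theta'\rangle f_0\,\mathbb E[\mathbf 1\{A>0\}A''_+\mid A'=0]\\&+\langle u,\theta''\rangle\,\mathbb P(A,A',A''>0).\end{aligned}$$
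The derivatives of $T$ are uniformly bounded near zero, so we can differentiate under the integral in (5).

The weight $\Gamma$ is nonnegative and has positive integral for $\tau<4$. As $\tau\uparrow4$, its support shrinks to $(\theta,\theta')=(u,-u)$, and the correlations of $A$ with $A'$ and $A''$ tend to zero.

The correlation of $A'$ and $A''$ is nonnegative. Indeed, both integrate the noise against functions that are nonpositive on $B(\tau u,1)$ and nonnegative elsewhere. Write this correlation as $\sin\alpha$ when $\theta'=-u$, with $\alpha=\alpha(\theta'')\in[0,\pi/2]$. The bivariate normal formulas give, uniformly on the support of $\Gamma$,
$$T'(0)\to\frac{1+\sin\alpha}{4\pi}-\frac{\cos\alpha}{4\pi}+\langle u,\theta''\rangle\Big(\frac18+\frac\alpha{4\pi}\Big).$$
Since $\langle u,\theta''\rangle$ has mean zero and is at least $-1$, the average of this limit is at least
$$\frac1{4\pi}\int(1+\sin\alpha-\cos\alpha-\alpha)\,d\theta''.$$
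The integrand vanishes at $\alpha=0$ and has derivative $\cos\alpha+\sin\alpha-1>0$ on $(0,\pi/2)$. Moreover, $\alpha>0$ for $\theta''$ near $-u$. The integral is therefore positive, and so is the derivative of (5) for $\tau$ close to $4$. ∎

### C. Graph distances

To use (3) we must find pairs of vertices with a prescribed distance and direction. Let $\psi(t)$ be the fraction of a unit $d$-ball covered by a second unit ball at distance $t\in[0,2]$. Define
$$\ell(x,y)=\psi^{-1}\big(\min\{1,|N(x)\cap N(y)|/k\}\big).$$
A pair is a *link* if $\ell(x,y)\in[1/4,1]$. Let $D$ be the shortest-path distance over links with lengths $\ell$.

**Proposition 4.** *There is $\mu=1+o(1)$, depending only on $n,k,d,\chi$, such that the following holds with probability at least $1-n^{-20}$ in the curved model. If $x$ is a deep vertex and $y$ is a vertex with $r(x)\le R:=|x-y|\le h^{4/5}$, then*
$$\left|\frac{D(x,y)\,r(x)}{\mu R}-1\right|\le C\Big(\frac{\kappa r}R+R\Big)^\gamma,\tag{6}$$
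*and every shortest path lies within $o(R)$ of the segment $[x,y]$. The same holds in the unit ball of the flat model, with the same $\mu$.*

*Proof.* Write $t=R/r(x)$.

*Step 1: a coarse estimate.* Tile the ambient space by cubes of side $r$, called cells. Two cells are adjacent if they are within distance $Cr$. In the flat model we consider the cells within distance $Cnr$ of the origin. Let $\varepsilon_Q$ be the variable in (T1b) for intersections of two balls contained in the $Cr$-neighborhood of the cell $Q$.

The $\varepsilon_Q$ split into $O(1)$ families of independent variables, and there are at most $n^CC^N$ connected sets of $N$ cells. Hölder's inequality and a union bound show that, outside an event of arbitrarily small polynomial probability,
$$\sum_{Q\in\mathcal A}\varepsilon_Q^2\le C\,\frac{|\mathcal A|+\log n}k\quad\text{for every connected set }\mathcal A.\tag{7}$$
Call such a configuration *regular*. In particular, $\varepsilon_Q\le C\sqrt\kappa$, and all neighborhood radii are of order $r$.

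Let $x\in Q$ be at distance at least $Cr$ from the boundary. The radii near $x$ equal $r(x)(1+O(\varepsilon_Q+r))$, and there is a vertex within $C\varepsilon_Q^{1/d}r$ of $x$. In either graph, each nearby neighbor set lies between two balls with radii of this form. Consequently,
$$\ell(x,y)=|x-y|/r(x)+O(\varepsilon_Q+r)\tag{8}$$
for vertices $x,y$ whenever $\ell(x,y)$ or $|x-y|/r(x)$ is at most $3/2$.

For an upper bound on $D$, cut the geodesic from $x$ to $y$ into pieces of length between $r(x)/3$ and $2r(x)/3$, and move the division points to nearby vertices. For a lower bound, sum (8) along a shortest path. This path has $O(t)$ links by the upper bound. It visits each cell $O(1)$ times because vertices in one cell are at $D$-distance $O(1)$.

In both bounds the error is $O(Rt+\sum_{Q\in\mathcal A}\varepsilon_Q^{1/d})$ for a connected set of $O(t)$ cells. By (7) and Hölder's inequality,
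$$|D(x,y)/t-1|\le C\big[(1/k+\kappa/t)^{1/(2d)}+R\big].\tag{9}$$
The same calculation shows that a shortest path has Euclidean length $(1+o(1))R$, so it stays within $o(R)$ of the segment. In the flat model, (9) holds without the term $R$ for all $1\le t\le n$.

*Step 2: concentration.* Extend $D$ to arbitrary locations by using nearest vertices. Suppose two regular configurations differ in $u$ of the $O(t)$ cells near a shortest path of the first. At most $O(u)$ links of this path are affected, and each can be replaced at cost $O(1)$. Thus the second distance exceeds the first by at most $Cu$. By (T2), for all $v$ and all $u>0$,
$$\mathbb P(\text{regular},D\le v-u)\;\mathbb P(\text{regular},D\ge v)\le e^{-u^2/(Ct)}.$$
Hence $D(x,y)$ is within $C\sqrt{t\log n}$ of its median, with arbitrarily small polynomial failure probability. A union bound over an $r$-net makes this simultaneous for all pairs, since moving an endpoint by $O(r)$ changes $D$ by $O(1)$.

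*Step 3: flat medians.* By isotropy, the flat median is a function $\bar D(t)$. For $t,u\ge1$ with $t+u\le n$,
$$|\bar D(t+u)-\bar D(t)-\bar D(u)|\le C\sqrt{(t+u)\log n}.$$
One direction follows from Step 2 and the triangle inequality. For the other, a shortest path between points at rescaled distance $t+u$ contains an initial part spanning distance $t+O(1)$ and a nonoverlapping final part spanning distance $u+O(1)$. Apply Step 2 to both.

Repeatedly halving an integer $i\le n/t$ now gives $|\bar D(it)-i\bar D(t)|\le Ci\sqrt{t\log n}$. Take $i=\lfloor n/t\rfloor$ and $\mu=\bar D(n)/n$. We obtain
$$|\bar D(t)-\mu t|\le C\sqrt{t\log n}\qquad(1\le t\le C\sqrt n),$$
which covers the range in the statement. Also, (9) gives $|\mu-1|\le Ck^{-1/(2d)}$.

*Step 4: curved medians.* Project $M\cap B(x,CR)$ onto the tangent plane at $x$. Distances change by a factor $1+O(R^2)$, and the projected intensity is $np(x)(1+O(R))$. Couple the projected process with the flat model by thinning.

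Call a cell *changed* if, within distance $Cr$, there is an uncoupled point or a vertex whose $k$-th and $(k+1)$-th neighbor distances are $O(r)$ and have ratio $1+O(R^2)$. On regular configurations, the two graphs agree away from changed cells. Apart from the $O(1)$ cells near the fixed points, a cell is changed with probability $O(kR+k^2R^2)\le q:=Ck^2R$. These events have bounded range of dependence.

Suppose $q<1$ and group the cells into boxes of $\lceil q^{-1/d}\rceil$ cells per side. The number of changed cells in a box has a bounded exponential moment. A path of $O(t)$ links from $x$ meets a connected set of $O(tq^{1/d}+1)$ boxes. Counting connected sets as in Step 1, with probability at least $0.9$ every such path is near only $O(tq^{1/d}+1)$ changed cells.

Repairing paths as in Step 2 shows that the curved and flat medians differ by $O(tq^{1/d}+\sqrt{t\log n})$. With $w=\kappa/t+R$, the left side of (6) is therefore at most
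$$C\big(\sqrt{(\log n)/t}+(k^2R)^{1/d}\big)\le Ckw^{1/d}.$$
If $w\le k^{-2d}$, then $q<1$ and this is at most $Cw^{1/(2d)}$. Otherwise $1/k\le w^{1/(2d)}$, and (9) together with the bound on $\mu$ gives $Cw^\gamma$. ∎

Call a configuration *good* if it is regular, satisfies the conclusions of Proposition 4, and satisfies (1) for Boolean combinations of three balls or circular cones. We may take the failure probability to be $O(n^{-20})$. On good configurations, $|x-y|\le CrD(x,y)$ for all vertices. By (8), also $D(x,y)\le2$ when $x$ is deep and $|x-y|\le r(x)$.

**Remark 1 (Locality).** Two good configurations that agree within distance $R/100+4r(x)$ of $[x,y]$ give the same value of $D(x,y)$ in (6). Indeed, a shortest path in either is a path of equal length in the other. The same argument compares a curved and a flat configuration whose vertices and neighbor sets correspond in this region.

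## IV. Ladders

The signal in (3) has size $\sqrt k\,r$, which is polynomially small in $n$. We must average it over many pairs of vertices without letting the choice of pairs create an unknown bias of that size.

### A. Construction

Let $t_j=\tau2^j$ and choose $J$ with $h\le t_Jr<2h$. Set
$$\sigma_j=\big[h(2^{-j}+2^{j-J})\big]^{\gamma/5},\qquad 0\le j\le J.$$
Then $\sum_j\sigma_j\le C\eta$ and $\sigma_j\ge\eta2^{-j}$. At distances of order $t_jr$, the error in (6) is $O(\sigma_j^5)$.

For vertices $z',z$, let $\mathcal C_j(z',z)$ consist of the vertices $y$ with
$$1\le\frac{D(z,y)}{t_j}\le1+\sigma_j,\qquad\frac{D(z',y)^2-D(z',z)^2-D(z,y)^2}{2D(z',z)D(z,y)}\ge\cos\sigma_j.\tag{10}$$
A *ladder* from $(a,b)$ starts with $z_{J+1}=a$ and $z_J=b$. For $j=J-1,\dots,0$, it draws $z_j$ from the uniform distribution $U_j$ on $\mathcal C_j(z_{j+2},z_{j+1})$. It therefore moves almost straight while halving its step. Define
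$$Z(a,b)=\mathbb E\big[\Phi(\Delta(z_1),\Delta(z_0))\mid G\big],\tag{11}$$
where a ladder that meets an empty set scores zero.

For the analysis, put $R_j=t_jr(b)$ and $e=(b-a)/|b-a|$. We work in the curved model with fixed points $a,b$ satisfying
$$\mathrm{dist}(b,\partial M)\ge2h^{3/4},\qquad 0.9R_J\le|a-b|\le4.1R_J.\tag{12}$$

At step $j$, write $\sigma=\sigma_j$ and $\lambda(y)=\mu|y-z|/(t_jr(z))$. Let $\alpha(y)$ be the angle between $y-z$ and $z-z'$ in $\mathbb R^m$. On a good configuration, the two quotients in (10) are within $O(\sigma^5)$ of $\lambda$ and $\cos\alpha$. The resulting error in the angle is $O(\sigma^{5/2})$. Thus $\mathcal C_j$ contains the vertices of the sector
$$1+\sigma^2\le\lambda\le1+\sigma-\sigma^2,\qquad\alpha\le\sigma-\sigma^2,\tag{13}$$
and is contained in the sector obtained by reversing the sign of each $\sigma^2$.

Let $f(\sigma)$ be the fraction of $S^{d-1}$ within angle $\sigma$ of a pole, and put $n_j=k(t_j/\mu)^d((1+\sigma_j)^d-1)$. Any sector whose limits differ from (13) by $O(\sigma_j^2)$ contains
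$$(1+O(\sigma_j))\,n_jf(\sigma_j)\tag{14}$$
vertices. To see this, project onto the tangent plane at $z$. Angles, relative lengths, and relative intensity change by $O(R_j)=O(\sigma_j^5)$. The relative sampling error in (1) is $O((\kappa2^{-jd}\sigma_j^{-d})^{1/2})=O(\sigma_j)$.

In particular, on a good configuration the ladder never stops. Its $j$-th step has length $(1+o(1))R_j$ and direction within $O(\eta)$ of $e$.

### B. Regeneration

The set $\mathcal C_j$ depends on points along the previous step. We compare $U_j$ with a distribution that does not. Let $K_j$ be proportional to the vertex weights
$$\varphi(y)=\min\Big\{1,\ \sigma^{-2}\big[\min\{\lambda-1-\sigma^2,\ 1+\sigma-\sigma^2-\lambda,\ \sigma-\sigma^2-\alpha\}\big]_+\Big\}.$$
This *ideal* distribution uses only the locations $z',z$ and the points in the sector (13). It appears only in the analysis.

Put $\delta=\sqrt\eta$. By (14), $U_j\ge(1-\delta)K_j$ on good configurations. We can therefore generate each step with an independent coin. With probability $1-\delta$ we use $K_j$, and otherwise we use the residual distribution $(U_j-(1-\delta)K_j)/\delta$.

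Let $L$ be the smallest $l\in[10,J/2]$ such that steps $l$ and $l-1$ are both ideal, with $L=\infty$ if there is none. Considering disjoint pairs of coins gives
$$\mathbb P(L=10)\to1,\qquad\mathbb P(L=l)\le(2\delta)^{(l-10)/2},\qquad\mathbb P(L=\infty)=o(r).\tag{15}$$
The last bound uses $J\ge c\log(1/r)$ and $\delta\to0$.

Let $\pi_l$ be the law of the state $s=(z_{l+2},z_{l+1})$ given the configuration. It is unaffected by conditioning on $L=l$, which involves only later coins. Let $Y_l(s)\in[0,1]$ be the mean final score from $s$, given the configuration and $L=l$. We set $Y_l(s)=0$ if a distribution needed along the way is undefined. Since the next two steps are ideal, this definition makes sense even if the locations in $s$ are not vertices. On good configurations,
$$Z(a,b)=\sum_l\mathbb P(L=l)\sum_s\pi_l(s)Y_l(s)+o(r).\tag{16}$$

### C. Bias

For fixed locations $s=(z',z)$, write $m_l(s)=\mathbb EY_l(s)$. We consider only states that can occur in a good configuration.

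**Proposition 5.** *There are numbers $I_l$, depending only on $l,n,k,d,\chi$, such that*
$$|m_l(s)-I_l|\le C^l\sqrt k\,r,\tag{17}$$
$$m_{10}(s)=I_{10}+\sqrt k\,r(b)\big(\chi\beta\langle\nabla\log p(b),e\rangle+o(1)\big).\tag{18}$$

*Proof.* Consider the flat model on the tangent plane at $z$, with origin $z$ and intensity $np(z)$. Let $u$ be the direction of the projection of $z-z'$. Define $Y^0$ like $Y_l(s)$, starting from the origin in direction $u$ and using the constant radius $r(z)$ in the ideal steps. Its mean $I_l$ is independent of $z$, $u$, and $p$ by invariance under similarities.

Let $\mathcal B$ be the ball of radius $4t_lr(z)$ in this plane. Replace the flat points in $\mathcal B$ by the projections of the nearby curved points. This region excludes $a$ and $b$ because $l\le J/2$. The intensity on $\mathcal B$ is multiplied by $1+v$, where
$$v(x)=\langle\nabla\log p(z),x\rangle+O(R_l^2),\qquad V:=\int_{\mathcal B}v^2\,d\Lambda\le C^lkr^2,$$
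and $\Lambda$ is the flat mean measure. We may assume $V\le1$, since otherwise (17) is trivial.

The likelihood ratio of the modified process is $\mathcal L=e^{-\int v\,d\Lambda}\prod_{x\in\mathcal X\cap\mathcal B}(1+v(x))$. Put $S=\int_{\mathcal B}v\,d(\mathcal X-\Lambda)$. The Poisson exponential formula gives, in the flat model,
$$\mathbb E\mathcal L^2=e^V,\qquad\mathbb ES^2=V,\qquad\mathbb E(\mathcal L-1-S)^2=e^V-1-V.$$
By Cauchy–Schwarz, the modified process is good with probability $1-O(n^{-10})$, and its mean score is
$$I_l+\mathbb E[Y^0S]+O(V).\tag{19}$$

We next compare this score with $Y_l(s)$. Projection changes distances by a factor $1+O(R_l^2)$. It changes the list of a given vertex only if there is another point in a shell of mass $O(kR_l^2)$ beyond its $k$-th neighbor. Summing over vertices by the Mecke formula, the two graphs agree within $3R_l$ of $z$ except with probability $C^lk^2r^2$.

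Suppose they agree and both configurations are good. By Remark 1, the distributions $U_j$ agree for $j\le l-2$, and so do the final scores. The values of $\lambda$ and $\alpha$ in the two models differ by $O(R_l)$. Since $\varphi$ is $\sigma_j^{-2}$-Lipschitz in these values, (14) shows that the ideal distributions differ by $O(R_l\sigma_j^{-2})$ in total variation. The residual distributions differ by at most $1/\delta$ times as much. Hence $m_l(s)$ differs from (19) by at most
$$C^l(k^2r^2+r\eta^{-3})+O(n^{-10})=C^l\,o(\sqrt k\,r).$$
As $|\mathbb E[Y^0S]|\le\sqrt V$, this proves (17).

For $l=10$, rescale by $r(z)$ so that $\mathcal B$ is a fixed ball. Then
$$S=\sqrt k\,r(z)\,W_k\big(\langle\nabla\log p(z),\cdot\rangle\mathbf 1_{\mathcal B}\big)+O_{L^2}(\sqrt k\,r^2).$$
On a good configuration, every trajectory has $z_1=x_1+o(1)$ and $z_0=x_1+\tau u+o(1)$, where $x_1=(t_1+\dots+t_{10})u$. By Proposition 2 and (T1c), $Y^0$ converges jointly with the linear statistic above to $\Phi(H_0(x_1),H_0(x_1+\tau u))$, where $H_0$ is built from $\chi W$.

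The score is bounded and the linear statistic is bounded in $L^2$, so the expectation of their product converges. By (3) and (4),
$$\mathbb E[Y^0S]=\sqrt k\,r(z)\big(\chi\beta\langle\nabla\log p(z),u\rangle+o(1)\big).$$
The convergence is uniform by rotation invariance and linearity in the gradient. Finally, $V=o(\sqrt k\,r)$, $|z-b|=O(h)$, and $|u-e|=O(\eta)$, which gives (18). ∎

### D. Variance

It remains to replace $Y_l$ by $m_l$ in (16). Put $E_l=\sum_s\pi_l(s)(Y_l(s)-m_l(s))$ on good configurations and $E_l=0$ otherwise.

**Proposition 6.** *For $10\le l\le J/2$, we have $\mathbb EE_l^2\le C\,2^{(l-J)d}\eta^{-2d}$.*

*Proof.* Tile $\mathbb R^m$ by cubes of diameter $R_l/100$. Let $\pi_l(Q)$ be the probability that $z_{l+1}\in Q$.

We first bound $\pi_l(Q)$ on a good configuration by counting trajectories backwards. There are $O(k2^{ld})$ choices for $z_{l+1}$, and then at most $2n_{l+1}$ choices for $z_{l+2}$. Given $z_j$ and $z_{j+1}$, with $l+1\le j\le J-3$, the point $z_{j+2}$ lies in a sector with the length constraint of step $j+1$ and the angle constraint of step $j$. As in (14), this leaves at most $(1+O(\sigma_j))n_{j+1}f(\sigma_j)$ choices.

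Each trajectory has probability $\prod_{j=l+1}^{J-1}(1+O(\sigma_j))/(n_jf(\sigma_j))$. The products telescope, and $\sum_j\sigma_j=O(\eta)$. Since $\sigma_{J-1}$ and $\sigma_{J-2}$ are of order $\eta$,
$$\pi_l(Q)\le\frac{Ck2^{ld}}{n_{J-1}f(\sigma_{J-1})f(\sigma_{J-2})}\le C\,2^{(l-J)d}\eta^{-2d}.\tag{20}$$

Let $E_Q$ be the part of $E_l$ with $z_{l+1}\in Q$, and let $q$ be the center of $Q$. Remark 1 and the straightness of the ladder give two facts about good configurations.

1. The probabilities $\pi_l(s)$ with $z_{l+1}\in Q$ are determined by the points in the half-space $\{x:\langle x-q,e\rangle\le R_l/2\}$.
2. For these states, $Y_l(s)$ is determined by the points in $A_Q=B(q+\tfrac32R_le,\tfrac34R_l)$.

For the first fact, step $j\ge l+1$ ends $(1+o(1))(R_j-R_{l+1})$ behind $z_{l+1}$ and uses no points more than $R_j/9$ ahead of its endpoint. For the second, the two ideal steps inspect only their target sectors. All later steps inspect neighborhoods of segments starting at $z_l$ or beyond. These segments lie between $q+R_le$ and $q+2R_le$, up to an error $R_l/50$.

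Now take cubes $Q,Q'$ with $|q-q'|>2R_l$, ordered so that $\langle q,e\rangle\ge\langle q',e\rangle$. Then $A_Q$ is disjoint from $A_{Q'}$ and from both half-spaces. Let $\mathcal X'$ be an independent copy of $\mathcal X$. Let $\mathcal X''$ equal $\mathcal X'$ on $A_Q$ and $\mathcal X$ elsewhere. If all three are good, then
$$E_Q(\mathcal X'')E_{Q'}(\mathcal X'')=E_{Q'}(\mathcal X)\sum_{s:\,z_{l+1}\in Q}\pi_l(s;\mathcal X)\big(Y_l(s;\mathcal X')-m_l(s)\big).$$
The right side has conditional mean zero given $\mathcal X$. Both sides are bounded by one, and $\mathcal X''$ has the law of $\mathcal X$. Therefore $\mathbb E[E_QE_{Q'}]=O(n^{-20})$, and the $O(n^2)$ distant pairs contribute $O(n^{-18})$.

Each cube has $O(1)$ cubes within distance $2R_l$, and $|E_Q|\le\pi_l(Q)$. The remaining pairs thus contribute at most a constant times the bound in (20). ∎

We can now return to the original sample.

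**Theorem 2.** *There is a number $c_n$, depending only on $n,k,d,\chi$, with the following property. Condition on two sample points being $a$ and $b$, satisfying (12). With probability at least $1-Ch^{-d-1}/k$,*
$$Z(a,b)=c_n+\sqrt k\,r(b)\big(\chi\beta\langle\nabla\log p(b),e\rangle+o(1)\big).\tag{21}$$

*Proof.* Put $c_n=\sum_l\mathbb P(L=l)I_l$. By (15), $\sum_{l>10}\mathbb P(L=l)C^l=o(1)$. Hence (16) and Proposition 5 give (21) on good configurations, up to the term $\sum_l\mathbb P(L=l)E_l$.

By (15) and Proposition 6, this term has $L^2$ norm $O((r/h)^{d/2}\eta^{-d})$. It exceeds $\eta\sqrt k\,r$ in absolute value with probability at most
$$Cr^{d-2}h^{-d}\eta^{-2d-2}/k\le Ch^{-d-1}/k,$$
where we used $d\ge2$. This proves the statement in the curved model.

The original sample is the curved model conditioned on having $n-2$ random points. This event has probability at least $cn^{-1/2}$, so the sample is good with probability $1-O(n^{-19})$. Among good configurations, $Z(a,b)$ is determined by the points in $B(b,Ch)$, a set of probability mass $q\le1/2$. On configurations with $j$ random points in this set, the ratio of the conditioned law to the Poisson law is
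$$\frac{\mathbb P(\mathrm{Poi}(n(1-q))=n-2-j)}{\mathbb P(\mathrm{Poi}(n)=n-2)}\le C.$$
The failure probability thus increases by at most a constant factor and an additive $O(n^{-19})$. ∎

**Remark 2.** The offset $c_n$ includes the bias caused by choosing vertices through the graph, and it may be much larger than the signal. We never need its value, because it cancels in $Z(a,b)-Z(b,a)$.

## V. Algorithms

The estimator measures increments of $\log p$ between landmarks and sums them along paths.

1. Flag each vertex $x$ with $\big||N(x)|-k\big|\ge\eta k$. The *depth* of a vertex is $r$ times its hop distance in $G$ to the flagged set, and is infinite if that set is empty.

2. Among the first $\lceil h^{-2d-1}\rceil$ vertices, call those of depth at least $h^{2/3}$ *landmarks*. Those of depth at least $h^{1/3}$ are *core landmarks*.

3. Join landmarks $a,b$ when $t_J\le D(a,b)\le4t_J$, and set
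$$\hat u(a,b)=\frac{\chi D(a,b)}{2\beta\sqrt k}\big(Z(a,b)-Z(b,a)\big).\tag{22}$$

4. Fix a core landmark as the root. Assign each vertex $i$ to its nearest core landmark in hop distance. Let $\hat u_i$ be the sum of (22) along a landmark path with the fewest edges from the root to that landmark. Output
$$\hat p_i=e^{\hat u_i}\cdot\frac1n\sum_je^{-\hat u_j}.$$

5. Give each oriented landmark edge $(a,b)$ the length $D(a,b)\,r/(\omega_d\hat p_a)^{1/d}$, where $\hat p_a$ is the estimate at $a$. Output as $\hat d_{ij}$ the shortest-path distance between the core landmarks assigned to $i$ and $j$.

If a required landmark or path does not exist, the output is arbitrary.

*Proof of Theorem 1.* With probability tending to one, the sample is good and its first $\lceil h^{-2d-1}\rceil$ points are $h^2$-dense in $M$. We work on this event. The graph joins all pairs within distance $cr$ and no pairs beyond $Cr$. Hence $r$ times hop distance is comparable to $\mathrm{dist}_M$, up to an additive $O(r)$.

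We first locate the flags. At distance more than $Cr$ from the boundary, degrees equal $k(1+O(\sqrt\kappa+r))$, so no vertex is flagged. Near a boundary point $x$, the manifold is a half-space up to an error $o(r)$. Vertices within a small constant multiple of $r$ from $x$ have radii at least $(1+c)r(x)$, because only about half of each ball lies in $M$. Nearby vertices at distance more than $r(x)$ from the boundary have radii $(1+o(1))r(x)$.

Thus $\Omega(k)$ vertices near $x$ each list $\Omega(k)$ vertices that do not list them back. In the mutual graph the former are flagged. In the union graph at least one of the $O(k)$ targets is flagged. Consequently, depth is comparable to distance from the boundary, up to $O(r)$. All joined landmarks satisfy (12) in both orders, and every vertex is within $O(h^{1/3})$ of its core landmark.

Apply Theorem 2 to all ordered pairs among the first $\lceil h^{-2d-1}\rceil$ points that satisfy (12). The total failure probability is $O(h^{-5d-3}/k)=o(1)$, because $1/k\le h^{10d}$. By (6), (21), and (22), every landmark edge then satisfies
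$$\hat u(a,b)=\langle\nabla\log p(b),b-a\rangle+o(h)=\log p(b)-\log p(a)+o(h).\tag{23}$$

Next take two core landmarks. By pushing a shortest curve inward along a collar of the boundary, we can join them by a curve of length $\mathrm{dist}_M+o(1)$ that stays at distance at least $ch^{1/3}$ from $\partial M$. Place points along it at successive distances $2.5\,t_Jr(x)$, where $x$ is the current point. Close the last gap with one additional point at approximately that distance from both ends. Move each point to a landmark within $h^2$. By (6), this gives a landmark path with $O(1/h)$ edges and Euclidean length at most $\mathrm{dist}_M+o(1)$.

The paths in Step 4 therefore have $O(1/h)$ edges. Summing (23) gives, uniformly in $i$,
$$\hat u_i=\log p(X_i)-\log p(\text{root})+o(1).$$
Since $n^{-1}\sum_j1/p(X_j)\to\mathrm{vol}(M)=1$, property (R1) follows.

By (R1) and (6), each length in Step 5 equals $(1+o(1))\,\mathrm{dist}_M(a,b)$. The triangle inequality gives $\hat d_{ij}\ge\mathrm{dist}_M(X_i,X_j)-o(1)$. The paths constructed above give the matching upper bound, proving (R2).

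Finally, $D$ is computed by all-pairs shortest paths. All values (11) are computed by dynamic programming over $J=O(\log n)$ levels, with at most $n^2$ states per level and $n$ transitions per state. The estimator uses $O(n^3\log n)$ arithmetic operations. ∎

## VI. Conclusion

We proved that mutual and union nearest neighbor graphs of degree just above $\log n$ determine the density and metric of a sampled manifold of dimension at least two. Recovery rests on the fluctuations of the neighborhood radii, without which the undirected problem is not identifiable. The guarantee is asymptotic and covers $k\le n^{1/(3d)}$. We have not derived convergence rates or evaluated the dimensional constants $\tau,c_0,\beta$, which are defined by Gaussian integrals. Denser undirected graphs also remain open, in particular those with $k\gg n^{2/(d+2)}$, where the variation of $r(x)$ dominates the fluctuations used here.
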